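# A short proof of convergence and complexity for an amended hybrid relaxation method for generalized linear fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jing, Gao and Huang recently proposed an outcome-space branch-and-bound algorithm for generalized linear fractional programs, together with a convergence theorem and a worst-case iteration bound. Read literally, their algorithm does not satisfy these statements. We make three small amendments, one of which is implicit in their proofs, and show by examples that none can be omitted. For the amended algorithm we give one short, self-contained proof of both results. It covers their whole problem class: positive affine numerators and denominators on a polytope, with weights and exponents of either sign. A comparison of two opposite vertices bounds the gap on a rectangle, and a truncated volume counts the bisections. The iteration bound is theirs, with the constants taken uniformly over the initial rectangle and each factor smaller than one replaced by one.

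**Keywords:** generalized linear fractional programs; hybrid relaxation; branch-and-bound; global convergence; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32

## 1. Introduction

This paper concerns the generalized linear fractional program

$$
\text{GLFP}:\quad \min_{x\in\chi}\ f(x)=\sum_{i=1}^{p}\delta_i\prod_{j=1}^{T_i}\left(\frac{N_{ij}(x)}{D_{ij}(x)}\right)^{\alpha_{ij}},
$$

where $\chi\subset\mathbb R^n$ is a nonempty polytope, $\delta_i,\alpha_{ij}\in\mathbb R$, and the affine functions $N_{ij}$ and $D_{ij}$ are positive on $\chi$. Its optimal value is denoted by $v^*$.

Several branch-and-bound methods address this problem. Jiao and Shang [2] linearized the objective by chords and tangents of the exponential and the logarithm, and branched in $\mathbb R^n$. Jiao, Li and Shang [3] and Jiao and Ma [4] branched in an outcome space, and Hou and Liu [5] used a second-order cone relaxation. Jing, Gao and Huang [1] then combined envelope inequalities with a linearized cone inequality. Their main theoretical results are global convergence [1, Theorem 4.1] and an iteration bound [1, Theorem 4.3].

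The analysis in [1] treats these two results separately. For convergence, it shows that the relaxed constraints become exact in the limit, maximizes four error functions, and passes to the limit along shrinking rectangles. For complexity, it estimates the four functions again and compares volumes. That comparison, as written, bounds the number of iterations from below rather than from above.

Another route is the general theory of branch-and-bound [6], of which Matthiesen et al. [7, Theorem 1] give a concise version. It extracts a nested sequence of rectangles, invokes the exhaustiveness of bisection, and checks that the bounds meet in the limit. This last check must still be made for the relaxation at hand, and the argument gives no iteration count.

It is therefore natural to ask whether one elementary argument gives both results. We show that it does, after the following amendments.

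- **(A1)** The incumbent is evaluated at the true ratios of the point $x$ returned by the linear program. The proofs in [1] identify these ratios with the auxiliary variables, but the two can differ.
- **(A2)** For each ratio in a term with $\delta_i<0$, one linear inequality is added. Nothing is added if all weights are positive.
- **(A3)** The upper bound on an auxiliary square is computed from both endpoints of the relevant interval, instead of one.

The main features of the proof are these. (*i*) The error analysis consists of two applications of monotonicity together with $\ln s\le s-1$. No error function is maximized, and the auxiliary variables are never shown to approach the ratios. (*ii*) One counting lemma replaces both the nested-sequence argument and the volume comparison. It allows for region reduction and for edges of length zero. (*iii*) No result of [1] and no general convergence theorem is used.

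The ingredients have precedents. Comparing opposite vertices is the basic device of monotonic optimization [7, 8], which Phuong and Tuy [9] applied to fractional programs. A gap proportional to the longest edge, followed by a volume count, is the plan of [1] and of Zhang [10] for multiplicative programs. Our count is an instance of the potential method [11]. What we contribute is a vertex estimate that bounds the true objective value against this relaxation, with a constant small enough to absorb the factor two lost in bisection, together with the resulting proof and the amendments.

Section 2 describes the relaxation and proves the vertex estimate. Section 3 treats region reduction, and Section 4 proves convergence and the iteration bound. Section 5 shows why the amendments are needed, and Section 6 concludes.

## 2. Equivalent problem and linear relaxation

### 2.1. Equivalent transformation

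After discarding trivial factors and terms, and inverting each ratio with a negative exponent, we may assume that $\delta_i\neq0$ and $\alpha_{ij}>0$. Put $r_{ij}=N_{ij}/D_{ij}$, $r=(r_{ij})$ and $\hat T=\sum_iT_i$. Let $\underline z^0_{ij}>0$ and $\bar z^0_{ij}$ be the minimum and maximum of $r_{ij}$ on $\chi$, and let $\mathcal T^0=[\underline z^0,\bar z^0]$. With $\vartheta_i(z)=\sum_j\alpha_{ij}\ln z_{ij}$, the GLFP is equivalent to

$$
\text{EP}:\quad \min\ F(z)=\sum_{i=1}^p\delta_i e^{\vartheta_i(z)}\quad\text{s.t.}\quad z=r(x),\ x\in\chi .
$$

Throughout, $\mathcal T=[\underline z,\bar z]\subseteq\mathcal T^0$ is a rectangle, possibly degenerate, and $d(\mathcal T)$ is the length of its longest edge. We use the constants

$$
\delta=\max_i|\delta_i|,\qquad
\gamma=\max_i e^{\vartheta_i(\bar z^0)},\qquad
\lambda=\max_{i,j}\frac{2\alpha_{ij}}{\underline z^0_{ij}},\qquad
\kappa=\delta\gamma\lambda\hat T. \tag{2.1}
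$$

### 2.2. Relaxation technique

The objective is relaxed as in [1, 2]. Write $\vartheta_i^l=\vartheta_i(\underline z)$ and $\vartheta_i^u=\vartheta_i(\bar z)$. Let $A_i$ be the slope of the chord of $\exp$ over $[\vartheta_i^l,\vartheta_i^u]$, and $B_{ij}$ that of $\ln$ over $[\underline z_{ij},\bar z_{ij}]$. On a one-point interval, take the derivative. The mean value theorem gives

$$
\vartheta_i^l\le\ln A_i\le\vartheta_i^u,\qquad \underline z_{ij}\le 1/B_{ij}\le\bar z_{ij}. \tag{2.2}
$$

Define the nondecreasing affine functions

$$
\begin{aligned}
h_i^l(z)&=A_i\Big(\sum_j\alpha_{ij}\big(B_{ij}(z_{ij}-\underline z_{ij})+\ln\underline z_{ij}\big)+1-\ln A_i\Big),\\
h_i^u(z)&=A_i\Big(\sum_j\alpha_{ij}\big(B_{ij}z_{ij}-1-\ln B_{ij}\big)-\vartheta_i^l\Big)+e^{\vartheta_i^l}.
\end{aligned}
$$

The first combines a tangent of $\exp$ with chords of $\ln$, and the second a chord of $\exp$ with tangents of $\ln$. By convexity of $\exp$ and concavity of $\ln$, we have $h_i^l\le e^{\vartheta_i}\le h_i^u$ on $\mathcal T$. Hence

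$$
h:=\sum_{\delta_i>0}\delta_ih_i^l+\sum_{\delta_i<0}\delta_ih_i^u\ \le\ F\quad\text{on }\mathcal T. \tag{2.3}
$$

To state the constraints, fix $(i,j)$ and suppress these indices. Let $\underline d>0$ and $\bar d$ be the minimum and maximum of $D$ on $\chi$, and put

$$
m=\tfrac14(\underline d-\bar z+\bar d-\underline z),\qquad
\bar S=\tfrac14\max\{(\bar d-\underline z)^2,(\underline d-\bar z)^2\}.
$$

The linear program $\mathrm{LRP}(\mathcal T)$ minimizes $h(z)$ over all $(z,x,S)$ with $z\in\mathcal T$ and $x\in\chi$ such that, for every $(i,j)$,

$$N(x)\le\bar zD(x)-\underline d(\bar z-z), \tag{2.4}$$

$$N(x)\le\underline zD(x)+\bar d(z-\underline z), \tag{2.5}$$

$$4N(x)+4S+(\underline d+\underline z)(\bar d+\bar z)\le(\underline d+\underline z+\bar d+\bar z)(D(x)+z), \tag{2.6}$$

$$m(D(x)-z)-m^2\le S,\qquad 0\le S\le\bar S, \tag{2.7}$$

$$N(x)\ge\underline zD(x)\quad\text{if }\delta_i<0. \tag{2.8}$$

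Its optimal value is denoted by $LB(\mathcal T)$. The feasible set is compact, so this value is attained whenever the program is feasible.

Inequalities (2.4) and (2.5) are McCormick's [12]. With denominators cleared, the constraints of [1] are (2.4)–(2.7), except that $(\bar d-\underline z)^2/4$ appears there in place of $\bar S$. This change is (A3), and it has no effect when $\underline z+\bar z\le\underline d+\bar d$. Inequality (2.8) is (A2).

**Lemma 2.1.** Let $x\in\chi$ and $z\in\mathcal T$ satisfy $r(x)\le z$. Then (2.4)–(2.7) hold with $S_{ij}=(D_{ij}(x)-z_{ij})^2/4$. Moreover, if $r(x)\in\mathcal T$, then $\mathrm{LRP}(\mathcal T)$ is feasible and $LB(\mathcal T)\le f(x)$.

*Proof.* Since $N\le zD$, it suffices to check the inequalities with $zD$ in place of $N$. The slacks in (2.4)–(2.6) and in the first part of (2.7) are then

$$
(\bar z-z)(D-\underline d),\quad (z-\underline z)(\bar d-D),\quad
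(D+z-\underline d-\underline z)(\bar d+\bar z-D-z),\quad \big(\tfrac{D-z}2-m\big)^2,
$$

which are nonnegative. Also $S\le\bar S$, because $\underline d-\bar z\le D-z\le\bar d-\underline z$. If $r(x)\in\mathcal T$, then (2.8) holds as well. Take $z=r(x)$ and apply (2.3). □

### 2.3. The gap on a rectangle

At a feasible point of $\mathrm{LRP}(\mathcal T)$, the vector $r(x)$ need not equal $z$ or even lie in $\mathcal T$. A one-sided bound on each ratio is enough.

**Theorem 2.1.** Every feasible point $(z,x,S)$ of $\mathrm{LRP}(\mathcal T)$ satisfies

$$
f(x)-h(z)\le\tfrac12\kappa\,d(\mathcal T).
$$

*Proof.* Put $\sigma_i=\sum_j\alpha_{ij}(\bar z_{ij}-\underline z_{ij})/\underline z_{ij}$. We estimate each term using (2.2) and $\ln s\le s-1$.

Let $\delta_i>0$. By (2.4), $r_{ij}(x)\le\bar z_{ij}$ for all $j$. Since also $h_i^l(z)\ge h_i^l(\underline z)$,

$$
\begin{aligned}
e^{\vartheta_i(r(x))}-h_i^l(z)
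&\le (e^{\vartheta_i^u}-A_i)+A_i(\ln A_i-\vartheta_i^l)\\
&\le e^{\vartheta_i^u}(\vartheta_i^u-\ln A_i)+e^{\vartheta_i^u}(\ln A_i-\vartheta_i^l)
\ \le\ e^{\vartheta_i^u}\sigma_i .
\end{aligned} \tag{2.9}
$$

Let $\delta_i<0$. By (2.8), $r_{ij}(x)\ge\underline z_{ij}$ for all $j$. Since also $h_i^u(z)\le h_i^u(\bar z)$, we obtain, with $\xi_{ij}=1/B_{ij}$,

$$
\begin{aligned}
h_i^u(z)-e^{\vartheta_i(r(x))}
&\le A_i\sum_j\alpha_{ij}\Big(\frac{\bar z_{ij}-\xi_{ij}}{\xi_{ij}}+\ln\frac{\xi_{ij}}{\underline z_{ij}}\Big)\\
&\le A_i\sum_j\alpha_{ij}\Big(\frac{\bar z_{ij}-\xi_{ij}}{\underline z_{ij}}+\frac{\xi_{ij}-\underline z_{ij}}{\underline z_{ij}}\Big)
\ =\ A_i\sigma_i .
\end{aligned} \tag{2.10}
$$

Now $A_i\le e^{\vartheta_i^u}\le\gamma$ and $\sigma_i\le\frac12\lambda T_i\,d(\mathcal T)$. Multiply by $|\delta_i|$ and sum over $i$. □

**Remark 2.1.** The constants in [1] depend on the rectangle: they are $\gamma_{\mathcal T}=\max_iA_i$ and $\lambda_{\mathcal T}=\max_{i,j}2\alpha_{ij}/\underline z_{ij}$. Their suprema over $\mathcal T\subseteq\mathcal T^0$ are the numbers $\gamma$ and $\lambda$ of (2.1).

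The same proof gives the local estimate [1, Theorem 4.2]. Each summand in the first line of (2.9) is at most $A_i(\vartheta_i^u-\vartheta_i^l)\le A_i\sigma_i$, and $z$ obeys the same one-sided bounds as $r(x)$. Hence both $F(z)-h(z)$ and $f(x)-h(z)$ are at most $\delta\gamma_{\mathcal T}\lambda_{\mathcal T}\hat T\,d(\mathcal T)$.

## 3. Region reduction

The coefficient of $z_{ij}$ in $h$ is $g_{ij}=\delta_iA_i\alpha_{ij}B_{ij}$. Let $a$ be the vertex of $\mathcal T$ that minimizes $h$. Given an upper bound $UB$, the reduction rule of [1], which follows [4], retains

$$
R(\mathcal T,UB)=\{z\in\mathcal T:\ |g_{ij}|\,|z_{ij}-a_{ij}|\le UB-h(a)\ \text{ for all }i,j\}.
$$

This set is a rectangle or is empty.

**Lemma 3.1.** If $z\in\mathcal T$ and $F(z)\le UB$, then $z\in R(\mathcal T,UB)$.

*Proof.* By (2.3), $\sum_{i,j}|g_{ij}|\,|z_{ij}-a_{ij}|=h(z)-h(a)\le UB-h(a)$. □

## 4. The algorithm, its convergence and its complexity

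### 4.1. The amended algorithm

**Definition 4.1.** A pair $(z,x)$ is *$\varepsilon$-optimal* if it is feasible for the EP and $F(z)-v^*\le\varepsilon$.

**Algorithm 1** (the algorithm of [1] with (A1)–(A3)).

**Step 0.** Choose $\varepsilon\ge0$. Solve $\mathrm{LRP}(\mathcal T^0)$, and set $H=\{\mathcal T^0\}$ and $k=0$.

**Step 1.** Among the $x$-components of the LRP solutions found so far, let $x^k$ have the least value of $f$. Put $z^k=r(x^k)$ and $UB^k=F(z^k)$. Select $\mathcal T^k\in H$ with the least lower bound, and put $LB^k=LB(\mathcal T^k)$. If $UB^k-LB^k<\varepsilon$, return $(z^k,x^k)$.

**Step 2.** Bisect $\mathcal T^k$ at the midpoint of a longest edge.

**Step 3.** Replace each half $\mathcal T$ by $R(\mathcal T,UB^k)$, discarding empty sets.

**Step 4.** Solve the LRP on each remaining rectangle. In $H$, replace $\mathcal T^k$ by those whose LRP is feasible. Increase $k$ by one and go to Step 1.

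All ties, including those among optimal LRP solutions, may be broken arbitrarily.

### 4.2. Global convergence

**Lemma 4.1.** At every visit to Step 1, $H$ is nonempty and

$$
LB^k\le v^*\le UB^k\le LB^k+\tfrac12\kappa\,d(\mathcal T^k). \tag{4.1}
$$

*Proof.* Let $x^*$ minimize $f$ on $\chi$. Since $x^k\in\chi$, we have $F(r(x^*))=v^*\le UB^k$. By Lemmas 3.1 and 2.1, neither Step 3 nor Step 4 removes $r(x^*)$. Some member of $H$ therefore contains this point, and Lemma 2.1 gives $LB^k\le v^*$. The last inequality is Theorem 2.1 at the computed solution of $\mathrm{LRP}(\mathcal T^k)$. □

For $t>0$, define

$$
W_t(\mathcal T)=\prod_{i,j}\max\Big\{1,\frac{\kappa(\bar z_{ij}-\underline z_{ij})}{t}\Big\}.
$$

**Lemma 4.2.** For every $t>0$, Step 2 is executed at most $W_t(\mathcal T^0)-1$ times with $UB^k-LB^k\ge t$.

*Proof.* Call $\mathcal T$ *wide* if $\kappa\,d(\mathcal T)\ge2t$. By (4.1), it suffices to count the bisections of wide rectangles. The quantity

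$$
\Psi=\sum_{\mathcal T\in H,\ \mathcal T\text{ wide}}\big(W_t(\mathcal T)-1\big)
$$

is nonnegative and is initially at most $W_t(\mathcal T^0)-1$.

If $\mathcal T^k$ is not wide, then none of its subrectangles is wide, and $\Psi$ does not change. If $\mathcal T^k$ is wide, then $W_t$ takes the value $W_t(\mathcal T^k)/2\ge1$ on each half, and reduction cannot increase it. The new rectangles thus contribute at most $W_t(\mathcal T^k)-2$, so $\Psi$ drops by at least one. □

**Theorem 4.1.** If Algorithm 1 stops, its output is $\varepsilon$-optimal. Otherwise $LB^k\to v^*$ and $UB^k\to v^*$, the sequence $(z^k,x^k)$ has accumulation points, and each of them is a global minimizer of the EP.

*Proof.* By (4.1), $F(z^k)-v^*\le UB^k-LB^k$, which proves the first claim. In an infinite run, Lemma 4.2 shows that for each $t>0$ only finitely many gaps are at least $t$. Hence both bounds tend to $v^*$. The remaining claims follow because the feasible set of the EP is compact, $F$ is continuous, and $F(z^k)=UB^k$. □

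### 4.3. Computational complexity

**Theorem 4.2.** Let $\varepsilon>0$, and let $\delta,\gamma,\lambda$ be as in (2.1). Then Algorithm 1 returns an $\varepsilon$-optimal solution after at most

$$
\left\lfloor\ \prod_{i=1}^p\prod_{j=1}^{T_i}\max\left\{1,\frac{\delta\gamma\lambda\hat T(\bar z^0_{ij}-\underline z^0_{ij})}{\varepsilon}\right\}-1\right\rfloor
$$

iterations, that is, executions of Steps 2–4.

*Proof.* Step 2 is reached only when $UB^k-LB^k\ge\varepsilon$. Apply Lemma 4.2 with $t=\varepsilon$, and then Theorem 4.1. □

**Remark 4.1.** When $\varepsilon\le\kappa\min_{i,j}(\bar z^0_{ij}-\underline z^0_{ij})$, this is the expression in [1, Theorem 4.3]. In general the maxima cannot be dropped: without them, the expression equals $-1$ if one ratio is constant or if $\varepsilon$ is large.

The statement in [1] does not specify the rectangle on which $\gamma_{\mathcal T}$ and $\lambda_{\mathcal T}$ are evaluated, and its proof uses one threshold for all rectangles. We have therefore used their suprema. We make no claim for the values on a single rectangle.

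## 5. Counterexamples

Each example omits one amendment and keeps the other two. In all three, $\chi=[1,2]$ and there are two ratios, indexed by $1$ and $2$.

**Example 5.1** (without (A1)). Let $f(x)=\frac x1\cdot\frac1x$, so that $F=1$ on the feasible set of the EP. On $\mathcal T^0=[1,2]\times[\frac12,1]$, the objective $h$ is a strictly increasing function of $z_1+2z_2$. Substitution shows that

$$
x=\tfrac54,\qquad z=(\tfrac54,\tfrac34),\qquad S=(0,\tfrac1{16})
$$

is feasible for $\mathrm{LRP}(\mathcal T^0)$, with or without (A3). Every optimal solution therefore satisfies

$$
F(z)=z_1z_2\le\tfrac18(z_1+2z_2)^2\le\tfrac{121}{128}.
$$

If the LRP pair $(z,x)$ itself is taken as the incumbent, then $UB^k\le121/128$ for all $k$. No incumbent, and no accumulation point of incumbents, is feasible for the EP.

**Example 5.2** (without (A2)). Let $f(x)=\frac{2x}2-2\cdot\frac{2x}2$ and $0<\varepsilon<1$. Here $v^*=-2$ and $\mathcal T^0=[1,2]^2$, and (A3) changes nothing. Without (2.8), Lemma 2.1 shows that $x=1$ is feasible together with every $z$ in every rectangle.

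The point $z=(1,2)$ has $F(z)=-3$, so by Lemma 3.1 it is never removed. Thus $LB^k\le-3$ and $UB^k\ge-2$, and the algorithm never stops. Moreover, since $h$ does not involve $x$, the solver may return $x=1$ every time. In that run $F(z^k)-v^*=1$ for all $k$.

**Example 5.3** (without (A3)). Let $f(x)=\frac x1\cdot\frac{3-x}1$, so that $\mathcal T^0=[1,2]^2$. The bound $(\bar d-\underline z)^2/4$ is zero for both ratios, and $m=-\frac14$. Hence (2.7) forces $z_1,z_2\le\frac54$. But (2.4) gives $z_1\ge x$ and $z_2\ge3-x$, so $z_1+z_2\ge3$. The initial linear program is infeasible, although the GLFP is feasible.

## 6. Conclusions

With amendments (A1)–(A3), the hybrid relaxation method converges on the whole class of problems considered in [1] and satisfies the iteration bound of Theorem 4.2. Both facts follow from one vertex estimate and one count. Among the relaxed ratio constraints, the estimate uses only (2.4) and (2.8). The proof therefore applies unchanged if (2.5)–(2.7) are removed or replaced by other valid linear inequalities.
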